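# Sharp Lagrangian Duality with a Polynomial Penalty for Randomly Perturbed Nonconvex Programs with up to n/3 Smooth Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex programs in $n$ variables with $m\le(1-\tau)n/2$ equality constraints, where $\tau>0$ is fixed. The equality constraints have Lipschitz derivatives. The objective and the inequality constraints, which bound the feasible set, are Lipschitz and weakly convex. We add Gaussian affine terms of size $\sigma$ to the objective and the equations, and relax the inequalities by a random amount at most $\sigma$. With probability at least $1-\delta$, the perturbed problem is either infeasible by an inverse polynomial margin, or its sharp Lagrangian dual has a solution with a polynomial penalty parameter. The bounds are polynomial in $n$, $1/\sigma$, $1/\delta$ and a bound on the data, with a large degree that depends only on $\tau$. They hold even though the error bound constant of the perturbed constraints may be exponential in $n$. As a consequence, the modified subgradient method with geometric steps needs only logarithmically many global minimizations. For perturbed separable problems on a box with fixed $m$, feasibility can be decided, and the global minimizer located within $\varepsilon$, in a number of operations polynomial in the same parameters and $1/\varepsilon$.

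**Key words:** Nonconvex programming; Sharp Lagrangian; Exact penalty; Calmness; Smoothed analysis; Subgradient method

**Mathematical Subject Classifications:** 90C26; 90C31; 90C46

## 1. Introduction

Let $S$ be a compact subset of the Euclidean space $E^n$, and let $F_0:S\to R$ and $F:S\to E^m$ be continuous. Consider the problem

$$(P)\qquad \text{minimize } F_0(x)\ \text{ subject to } x\in S,\ F(x)=0,$$

and its perturbation function $h(y)=\inf\{F_0(x)\mid x\in S,\ F(x)=y\}$. The sharp Lagrangian (Rockafellar and Wets, 1998; Azimov and Gasimov, 1999) and the dual function are

$$L(x,u,c)=F_0(x)+c\|F(x)\|-\langle F(x),u\rangle,\qquad H(u,c)=\min_{x\in S}L(x,u,c).$$

They give the dual problem

$$(P^*)\qquad \text{maximize } H(u,c)\ \text{ over } (u,c)\in E^m\times R_+ .$$

Gasimov (2002) used the absence of a duality gap between these problems to construct a modified subgradient method. One of its main aims is to avoid sending the penalty parameter $c$ to infinity. Whether this can be achieved depends on the problem. If $(P)$ is feasible, a dual solution exists exactly when $h$ is calm, that is, when

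$$h(y)\ge h(0)-c\|y\|\quad\text{for all } y \tag{1}$$

holds with some $c$; see Burke (1991) and Peng et al. (2026). If a dual solution exists, a variant of the method terminates finitely (Burachik et al., 2010). Its existence is also necessary for bounded multipliers and penalty parameters in a general class of augmented Lagrangian methods (Dolgopolik, 2024). The basic quantitative question is therefore how large the constant in (1) is. In the worst case no finite constant exists, so one asks about typical problems.

Clarke (1976) proved that problems with inequality constraints are calm for almost every right-hand side. His argument uses monotonicity of $h$, which is lost for equations. For sufficiently smooth equations, Sard's theorem gives generic regularity; cf. Spingarn and Rockafellar (1979). However, its quantitative forms (Yomdin and Comte, 2004) have constants that grow at least exponentially with $n$. For mixed integer convex quadratic programs, Gu et al. (2020) obtained a penalty parameter of polynomial bit size, whose magnitude may be exponential. Peng et al. (2026) describe the smallest constant in (1) geometrically and bound it through error bounds.

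Polynomial estimates are known in the smoothed model of Spielman and Teng (2004), in which an arbitrary instance is slightly perturbed at random. The results closest to ours are those of Dunagan et al. (2011) on condition numbers of linear programs, and of Beier and Vöcking (2006) on binary programs with linear inequalities. We do not know of such an estimate for general nonlinear equality constraints.

The purpose of this paper is to prove one. We assume that the equations have Lipschitz derivatives, that the other data are Lipschitz and weakly convex, and that $m/n$ is bounded by a constant smaller than $1/2$. After a small random perturbation of the affine terms and of the level of the inequalities, the constant in (1) is polynomial whenever the problem is feasible, outside an event of small probability (Theorem 1).

Such a result cannot be deduced from a global error bound for the constraints. Even after the perturbation there may be points with exponentially small residual that are far from the feasible set (Example 2). We show instead that every relevant point has at most one degenerate direction. At a degenerate point the objective has a descent path, along which the equations can be solved on one side by the intermediate value theorem. This gives a Lipschitz upper estimate for a truncated perturbation function on a ball touching any given point. A one-dimensional covering argument then yields (1), however many degenerate points there are.

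Several ingredients have precedents. Dimension counts with polynomial margins are used by Cifuentes and Moitra (2022) for semidefinite programs. Rifford (2023) showed, in sub-Riemannian geometry, that a degeneracy of rank one does not prevent regularity of the value function almost everywhere. Interior ball conditions are known to give perimeter bounds (Alvarez et al., 2005). Our proof of quadratic growth is a continuous form of the isolation argument of Mulmuley et al. (1987).

Section 2 contains the duality theorem, its proof and two examples. Section 3 gives the consequences for algorithms.

## 2. Duality

Vector norms are Euclidean and matrix norms are operator norms, unless indicated otherwise. We write $B(x,r)$ for a closed ball, $t_+$ for $\max\{t,0\}$, and $\lambda_j(G)$ for the $j$th largest singular value of a matrix $G$.

Let $R_0>0$, $D=B(0,R_0+1)\subset E^n$ and $\Lambda\ge R_0+1$. We assume the following.

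- **(A1)** The functions $f_0,g:D\to R$ are $\Lambda$-Lipschitz and $\Lambda$-weakly convex. The latter means that they become convex when $\Lambda\|x\|^2/2$ is added.
- **(A2)** The mapping $f:D\to E^m$ is continuously differentiable, $\|f'\|\le\Lambda$, and $f'$ is $\Lambda$-Lipschitz.
- **(A3)** We have $g(x)\le0$ for some $x$, and $g(x)\ge2$ whenever $\|x\|>R_0$.
- **(A4)** We have $1\le m\le(1-\tau)n/2$, where $0<\tau<1$.

The function $g$ may be the maximum of any finite number of functions satisfying (A1), so the number of inequalities is not restricted. If $m\le n/3$, one can take $\tau=1/3$.

Let $\sigma,\delta\in(0,1]$. Let the entries of $v\in E^n$, $b\in E^m$ and the $m\times n$ matrix $A$ be normal with mean $0$ and variance $\sigma^2$. Let $a$ be uniform on $[0,\sigma]$. All these variables are independent. From now on $(P)$ is the problem with

$$F_0(x)=f_0(x)+\langle v,x\rangle,\qquad F(x)=f(x)+Ax-b,\qquad S=\{x\in D\mid g(x)\le a\}.$$

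Put

$$N=\frac{100\,n\Lambda}{\sigma\delta},\qquad \bar c=N^{1000/\tau^2}. \tag{2}$$

THEOREM 1. *Suppose that* (A1)–(A4) *hold. With probability at least $1-\delta$, we have $\|A\|,\|v\|\le N$ and one of the following alternatives holds.*

(i) *The problem $(P)$ is infeasible, and $\|F(x)\|\ge1/\bar c$ for all $x\in S$.*

(ii) *The problem $(P)$ has a unique solution $x^*$, which satisfies $\lambda_m(F'(x^*))\ge1/\bar c$ and*

$$L(x,0,\bar c)\ge\inf P+\|x-x^*\|^2/\bar c\quad\text{for all }x\in S. \tag{3}$$

*In case* (ii), *every pair $(u,c)$ with $c\ge\bar c+\|u\|$ solves $(P^*)$, and $H(u,c)=\inf P$.*

The proof is given in Section 2.4, after five lemmas.

### 2.1. RANK ESTIMATES

In Sections 2.1 and 2.2, $M$ is a number with $M\ge\max\{\Lambda,100n/\sigma\}$, and

$$d=n-m+1,\qquad \theta=M^{-8/\tau},\qquad \omega=\theta^{6/\tau},\qquad r=\omega^4. \tag{4}$$

Thus $\theta\le M^{-8}$ and $\omega\le\theta^6$. By (A4),

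$$2d-n=d-(m-1)\ge\tau n. \tag{5}$$

For an $M$-weakly convex function $\varphi$ and $x\in\operatorname{int}D$, put $\partial\varphi(x)=\partial(\varphi+M\|\cdot\|^2/2)(x)-Mx$. This set is nonempty. We denote by $G(x,\xi)$ the $(m+1)\times n$ matrix obtained by adding the row $\xi$ to $F'(x)$.

LEMMA 1. *Let $\varphi_0:D\to R$ be a fixed $M$-Lipschitz and $M$-weakly convex function, and let $\varphi=\varphi_0+\langle v,\cdot\rangle$. With probability at least $1-2M^{-n}$ with respect to $(v,A)$,*

$$\lambda_m(G(x,\xi))\ge\theta\quad\text{for all }x\in\operatorname{int}D,\ \xi\in\partial\varphi(x), \tag{6}$$

$$\operatorname{vol}\{x\in D\mid\lambda_m(F'(x))\le\omega\}<M^{-2n}\theta^{5n}\omega^{m-1}. \tag{7}$$

*Proof.* Consider a normal vector in $E^n$ with any mean and with covariance $\sigma^2I$. It lies within distance $t$ of a fixed subspace of dimension at most $m-1$ with probability at most $(t/\sigma)^d$. To see this, project it onto a $d$-dimensional subspace of the orthogonal complement and bound the density.

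Fix $x$ and $\xi_0\in\partial\varphi_0(x)$, and let $G=G(x,\xi_0+v)$. If $\lambda_m(G)\le2\theta$, then $\|G^Ty\|\le2\theta\|y\|$ on a two-dimensional subspace of $E^{m+1}$. Choose indices $i,j$ for which the $2\times2$ minor of a basis of this subspace has the largest absolute value. By Cramer's rule the subspace has a basis whose entries in positions $i,j$ are $(1,0)$ and $(0,1)$, and whose other entries have absolute value at most $1$.

Hence rows $i$ and $j$ of $G$ both lie within $2\theta\sqrt{m+1}$ of the span of the other $m-1$ rows. Conditioning on those rows and summing over the pairs $i,j$, we obtain

$$\Pr\{\lambda_m(G)\le2\theta\}\le n^2(M\theta)^{2d}. \tag{8}$$

To treat all pairs $(x,\xi_0)$ at once, we use the parametrization of Minty (1962). Put $w=\xi_0+(M+1)x$, so that $\|w\|\le2M^2$. For two such pairs, weak convexity gives $\langle w-w',x-x'\rangle\ge\|x-x'\|^2$. Therefore

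$$\|x-x'\|\le\|w-w'\|,\qquad \|\xi_0-\xi_0'\|\le(M+2)\|w-w'\|.$$

Divide $[-2M^2,2M^2]^n$ into at most $(M^4/\theta)^n$ cubes of diameter at most $\theta/(3M)$. If $w$ and $w'$ belong to the same cube, the corresponding matrices $G$ differ in norm by at most $\theta$. Choose one pair for each cube that contains some $w$, and apply (8) to it. By (5), the probability that (6) fails is at most

$$(M^4/\theta)^n\,n^2(M\theta)^{2d}\le n^2M^{6n}\theta^{\tau n}=n^2M^{-2n}\le M^{-n}.$$

If $\lambda_m(F'(x))\le\omega$, some row of $F'(x)$ lies within $\sqrt m\,\omega$ of the span of the other rows. The expectation of the volume in (7) is therefore at most

$$(2M)^n\,m\,(\sqrt m\,\omega/\sigma)^d\le M^{3n}\omega^d .$$

By Markov's inequality and (5), the probability that (7) fails is at most $M^{5n}\theta^{-5n}\omega^{\tau n}=(M^5\theta)^n\le M^{-n}$. □

### 2.2. ONE-SIDED SOLVABILITY OF THE CONSTRAINTS

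We need the usual quantitative inverse function theorem.

LEMMA 2. *Let $\Psi$ be a continuously differentiable mapping from a Euclidean ball $B(0,\rho)$ into a Euclidean space of the same dimension. Suppose that $\|\Psi'-J\|\le s/2$ on the ball, where $J$ is linear and $\|J^{-1}\|\le1/s$. Then*

$$\|\Psi(\eta)-\Psi(\eta')\|\ge s\|\eta-\eta'\|/2,$$

*and the image of $\Psi$ contains $B(\Psi(0),s\rho/2)$.*

*Proof.* The mapping $\Psi-J$ is $(s/2)$-Lipschitz, which gives the inequality. If $\|y-\Psi(0)\|\le s\rho/2$, then $\eta\mapsto\eta-J^{-1}(\Psi(\eta)-y)$ is a contraction of the ball into itself. □

Suppose that $\lambda_m(F'(x))\ge s$ and $B(x,s/(2M))\subset D$. Applying Lemma 2 on the row space of $F'(x)$, we see that

$$\|y\|\le\frac{s^2}{4M}\ \Longrightarrow\ F(\tilde x)=F(x)+y\ \text{ for some }\tilde x\text{ with }\|\tilde x-x\|\le\frac{2\|y\|}{s}. \tag{9}$$

The next lemma is deterministic. It replaces (9) at points where $F'(x)$ is singular or nearly singular.

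LEMMA 3. *Let $\varphi$ be $M$-Lipschitz and $M$-weakly convex, let $\|F'\|\le M$, and suppose that* (6) *and* (7) *hold. For every $x\in B(0,R_0)$ there is a unit vector $\nu\in E^m$ such that, for each $y\in B(r\nu,r)$, some $\tilde x\in D$ satisfies*

$$F(\tilde x)=F(x)+y,\qquad \varphi(\tilde x)\le\varphi(x)+\theta^{-2}\|y\|.$$

*Proof.* After translations we may assume that $x=0$, $F(0)=0$ and $\varphi(0)=0$. All points used below are at distance less than $1$ from $x$, so they are interior to $D$. Let $J=F'(0)$.

If $\lambda_m(J)\ge\theta/2$, the assertion follows from (9) for any $\nu$, because $2r\le\theta^2/(16M)$ and $4M/\theta\le\theta^{-2}$. Assume therefore that $\lambda_m(J)<\theta/2$.

Take a singular value decomposition of $J$. Let $\nu$ be the $m$th left singular vector; its sign will be chosen later. Let $U$ be the span of the first $m-1$ right singular vectors. Put $W=U^\perp$ and $Z=\nu^\perp$, and denote the orthogonal projections by $P_W$ and $P_Z$. Then

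$$\dim W=d,\qquad P_ZJ|_W=0,\qquad \|J|_W\|=\lambda_m(J).$$

If $m>1$, then (6) and interlacing of singular values give $\lambda_{m-1}(J)\ge\theta$. Thus $J$ maps $U$ onto $Z$, with an inverse of norm at most $1/\theta$. If $m=1$, both $U$ and $Z$ are trivial.

*Step 1: a descent segment.* Let $w\in W$ and $\|w\|\le\theta^3$. Then

$$\|F'(w)|_W\|\le\theta/2+M\theta^3\le0.6\,\theta .$$

Since $W$ has codimension $m-1$, (6) gives $\|G(w,\xi)|_W\|\ge\theta$ for all $\xi\in\partial\varphi(w)$. Hence $\|P_W\xi\|\ge0.8\,\theta$.

Let $\psi$ be the restriction of the convex function $\varphi+M\|\cdot\|^2/2$ to $W$. Its subgradients at $w$ are the vectors $P_W\xi+Mw$, so they have norm at least $0.7\,\theta$. Let $p$ minimize $\psi(w)+\theta\|w\|/2$ over $W\cap B(0,\theta^3)$. The point $p$ cannot be interior, since $\psi$ would then have a subgradient of norm at most $\theta/2$. Therefore $\|p\|=\theta^3$ and $\psi(p)\le-\theta^4/2$. By convexity of $\psi$,

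$$\varphi(tp)\le-t\theta^4/2\quad(0\le t\le1),\qquad \|Jp\|\le\lambda_m(J)\,\theta^3. \tag{10}$$

*Step 2: elimination of $m-1$ equations.* Let $w\in W$ and $\|w\|\le2\theta^3$. Apply Lemma 2 to the mapping $\eta\mapsto P_ZF(w+\eta)$ on $U\cap B(0,\theta^2)$, with $s=\theta$. Its value at $0$ has norm at most $M\|w\|^2/2$. For each $z\in Z$ with $\|z\|\le\theta^4$ we obtain a unique point $\eta(w,z)\in U\cap B(0,\theta^2)$ with $P_ZF(w+\eta(w,z))=z$. It satisfies

$$\|\eta(w,z)\|\le(2\|z\|+M\|w\|^2)/\theta. \tag{11}$$

By the inequality in Lemma 2, $\eta$ is continuous in $w$ and $(2/\theta)$-Lipschitz in $z$.

If $q\in W\cap B(p,\theta^5)$ and $0\le t\le1$, then (10) and (11) give

$$\varphi(tq+\eta(tq,z))\le-\frac{t\theta^4}{2}+tM\theta^5+4t^2M^2\theta^5+\frac{2M\|z\|}{\theta}\le\theta^{-2}\|z\|. \tag{12}$$

The remaining component of $F$ is the function

$$\gamma(w,z)=\langle\nu,F(w+\eta(w,z))\rangle .$$

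*Step 3: the last component is not flat.* Consider the points $q+\eta(q,0)+\eta'$ with $q\in W\cap B(p,\theta^5/2)$ and $\eta'\in U\cap B(0,\omega/(2M))$. A ball of radius $\rho$ in dimension at most $n$ contains a cube of side $2\rho/\sqrt n$. By Fubini's theorem these points form a set of volume at least

$$\Big(\frac{\theta^5}{\sqrt n}\Big)^d\Big(\frac{\omega}{M\sqrt n}\Big)^{m-1}\ge M^{-2n}\theta^{5n}\omega^{m-1}.$$

By (7), we have $\lambda_m(F')>\omega$ at one of them. Hence $\lambda_m(F'(x_1))\ge\omega/2$ at a point $x_1=q_1+\eta(q_1,0)$ with $\|q_1-p\|\le\theta^5/2$.

The vector $F(x_1)$ is a multiple of $\nu$. Choose the sign of $\nu$ so that it is a nonnegative multiple. By (9) there is a point $x_2$ with

$$F(x_2)=F(x_1)+\omega^3\nu,\qquad \|x_2-x_1\|\le4\omega^2 .$$

Put $q=P_Wx_2$. Then $\|q-p\|\le\theta^5$. Moreover $\|x_2-q\|\le4M\theta^5+4\omega^2\le\theta^2$ and $P_ZF(x_2)=0$. The uniqueness in Step 2 gives $x_2=q+\eta(q,0)$, and so

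$$\gamma(q,0)\ge\omega^3. \tag{13}$$

*Step 4: solution of the last equation.* Let $y\in B(r\nu,r)$, and write $y=z+\beta\nu$ with $z\in Z$. Then $\|y\|\le2r$ and $\|y\|^2/(2r)\le\beta\le2r$. Since $\langle\nu,J\eta\rangle=0$ for $\eta\in U$, (11) gives

$$\gamma(0,z)\le\frac M2\|\eta(0,z)\|^2\le\frac{2M\|z\|^2}{\theta^2}\le\beta .$$

By (13) and the Lipschitz property of $\eta$,

$$\gamma(q,z)\ge\omega^3-\frac{2M\|z\|}{\theta}\ge\omega^3-\frac{4M\omega^4}{\theta}\ge2r\ge\beta .$$

Hence $\gamma(tq,z)=\beta$ for some $t\in[0,1]$. The point $\tilde x=tq+\eta(tq,z)$ satisfies $F(\tilde x)=y$, and (12) gives the required bound on $\varphi(\tilde x)$. □

### 2.3. CALMNESS AT A RANDOM POINT

The following covering lemma will be used three times.

LEMMA 4. *Let $\chi:R\to R$ take its values in an interval of length $\Omega$. Let $C,\ell>0$ and $K\ge0$. Let $Q$ be the set of points $s$ for which some $\rho\in(0,\Omega/C]$ satisfies*

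$$\chi(s+t)\le\chi(s)-C\rho+2Kt\quad\text{whenever }\rho\le t\le\ell. \tag{14}$$

*Then the part of $Q$ in any interval of length $\ell$ has outer measure at most $20(\Omega+K\ell)/C$.*

*Proof.* Associate the interval $[s-\rho,s+\rho]$ with each point of this part of $Q$. By the Vitali covering lemma there is a countable disjoint subfamily whose fivefold enlargements cover it.

Take finitely many intervals of the subfamily, with centers $s_1<\dots<s_k$ and radii $\rho_i$. Then $\rho_i\le s_{i+1}-s_i\le\ell$ for $i<k$. Summing (14) with $t=s_{i+1}-s_i$, we get $C\sum_{i<k}\rho_i\le\Omega+2K\ell$. Also $C\rho_k\le\Omega$. Thus the sum of all the radii is at most $2(\Omega+K\ell)/C$. The total length of the enlarged intervals is ten times this sum. □

LEMMA 5. *Let $\bar h:E^m\to R$ be lower semicontinuous, with values in an interval of length $\Omega$. Let $0<r\le\sigma$ and $K\ge0$. Suppose that for each $y$ there is a unit vector $\nu$ such that*

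$$\bar h(y')\le\bar h(y)+K\|y'-y\|\quad\text{for all }y'\in B(y+r\nu,r). \tag{15}$$

*Then for every $c>0$,*

$$\Pr\{\bar h(y)+c\|y-b\|<\bar h(b)\text{ for some }y\}\le\frac{4000\,m}{c}\Big(\frac\Omega r+K\Big). \tag{16}$$

*Proof.* Let $\mathcal B$ be the set of points $b$ in (16). For fixed $y$, the strict inequality defines an open set of points $b$. Countably many of these open sets cover $\mathcal B$. Assign to each $b\in\mathcal B$ the first corresponding point $y$, and its vector $\nu=\nu(b)$. This assignment is Borel.

Put $\kappa=1/(2\sqrt m)$, $\ell=\kappa r$ and $C=c\kappa/2$. For a unit vector $e$ let

$$\mathcal B_e=\{b\in\mathcal B\mid\langle e,\nu(b)\rangle\ge\kappa\}.$$

Take $b\in\mathcal B_e$ and put $\rho=2\|y-b\|/\kappa$. Then $0<C\rho=c\|y-b\|\le\Omega$. For $\rho\le t\le\ell$ we have

$$\|te-r\nu\|^2\le r^2-2rt\kappa+t^2\le(r-t\kappa/2)^2,\qquad \|b-y\|\le t\kappa/2 .$$

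Hence $b+te\in B(y+r\nu,r)$. By (15),

$$\bar h(b+te)\le\bar h(y)+2Kt\le\bar h(b)-C\rho+2Kt .$$

Thus Lemma 4 applies to $\mathcal B_e$ on every line parallel to $e$.

On such a line, the conditional law of $b$ is normal with variance $\sigma^2$. Divide the line into intervals of length $\ell$, starting from the mean. The maxima of the density on these intervals have sum at most $1/\sigma+1/\ell\le2/\ell$. Consequently

$$\Pr(\mathcal B_e)\le\frac2\ell\cdot\frac{20(\Omega+K\ell)}{C}\le\frac{320\,m}{c}\Big(\frac\Omega r+K\Big).$$

Now let $e$ be uniform on the unit sphere. For a fixed unit vector $\nu$, the variable $\langle e,\nu\rangle^2$ has mean $1/m$ and second moment at most $3/m^2$. The Paley–Zygmund inequality and symmetry give $\Pr\{\langle e,\nu\rangle\ge\kappa\}\ge3/32$. The average of $\Pr(\mathcal B_e)$ over $e$ is therefore at least $(3/32)\Pr(\mathcal B)$, and (16) follows. □

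### 2.4. PROOF OF THEOREM 1

We exclude five events, each of probability at most $\delta/5$. Put $M=N^4$, and define $\theta,\omega,r$ by (4). Thus $\theta=N^{-32/\tau}$ and $r=N^{-768/\tau^2}$. Let

$$\varphi(x)=F_0(x)+N^3(g(x)-a)_+,\qquad T=1+\max_DF_0,\qquad c_0=N^5/r .$$

Note that $\bar c\ge2c_0/\theta$.

*The size of the perturbation.* The sum of the squares of the entries of $A$ and $v$ has expectation at most $n^2$. Hence $\|A\|,\|v\|\le N$, except with probability at most $n^2/N^2\le\delta/5$. We work on this event. Then $\varphi$ is $M$-Lipschitz and $M$-weakly convex, $\|F'\|\le M$, and

$$T-\min_DF_0\le1+2\Lambda(\Lambda+N)\le N^2 .$$

If $\varphi(x)<T$, then $g(x)<a+1/N\le2$. By (A3), this implies $\|x\|\le R_0$.

*The rank estimates.* For each fixed $a$, apply Lemma 1 to $\varphi_0=f_0+N^3(g-a)_+$. It shows that (6) and (7) hold, except with probability at most $2M^{-n}\le\delta/5$.

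*The inequality constraint.* This step is a quantitative form of Clarke's argument. For fixed $(v,A,b)$ define

$$V(s)=\min\big\{T,\ \inf\{F_0(x)\mid x\in D,\ F(x)=0,\ g(x)\le s\}\big\}.$$

This function is nonincreasing, takes values in $[T-N^2,T]$, and does not depend on $a$. Apply Lemma 4 with $\Omega=N^2$, $C=N^3$, $K=0$ and $\ell=\sigma$. Except with probability at most $20/(N\sigma)\le\delta/5$, we have

$$V(a+\rho)\ge V(a)-N^3\rho\quad\text{for all }\rho\ge0 .$$

Taking $\rho=(g(x)-a)_+$, we obtain

$$\varphi(x)\ge V(a)\quad\text{for all }x\in D\text{ with }F(x)=0. \tag{17}$$

*The equality constraints.* For fixed $(v,A,a)$ satisfying the norm bounds, (6) and (7), define

$$\bar h(y)=\min\big\{T,\ \inf\{\varphi(x)\mid x\in D,\ f(x)+Ax=y\}\big\}.$$

This function is lower semicontinuous, takes values in $[T-N^2,T]$, and does not depend on $b$. It satisfies (15) with $K=\theta^{-2}$. This is trivial if $\bar h(y)=T$. Otherwise the infimum is attained at a point of $B(0,R_0)$, and Lemma 3 applies there.

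Use Lemma 5 with $c=c_0$. Its exceptional probability is at most $8000m/N^3\le\delta/5$. Outside that event, taking $y=f(x)+Ax$ and using (17), we get

$$\varphi(x)+c_0\|F(x)\|\ge\bar h(b)\ge V(a)\quad\text{for all }x\in D. \tag{18}$$

On $S$ we have $\varphi=F_0\le T-1$. If $(P)$ is infeasible, then $V(a)=T$, and (18) gives $\|F(x)\|\ge1/c_0$ on $S$. This proves (i). If $(P)$ is feasible, then $V(a)=\inf P$. Since $\bar c>c_0$, (18) shows that $H(0,\bar c)=\inf P$, and that the minimizers of $L(\cdot,0,\bar c)$ on $S$ are exactly the solutions of $(P)$.

*Quadratic growth.* Fix $(A,b,a)$, and write $L(x)=L(x,0,\bar c)$ and $\mu=1/\bar c$. Suppose that a minimizer $x^*$ of $L$ on $S$ and a point $x\in S$ satisfy

$$L(x)<L(x^*)+\mu\|x-x^*\|^2. \tag{19}$$

Choose $i$ with $|x_i-x_i^*|=\Delta:=\|x-x^*\|_\infty>0$. Consider the case $x_i=x_i^*-\Delta$; the other case is symmetric.

Keep the other coordinates of $v$ fixed. Let $\chi(s)$ be the largest $i$th coordinate of a minimizer when $v_i$ is replaced by $s$. If $t\ge\rho:=2\mu n\Delta$ and $x'$ is a minimizer for $v_i+t$, then

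$$L(x^*)+tx_i'\le L(x')+tx_i'\le L(x)+tx_i<L(x^*)+\mu n\Delta^2+t(x_i^*-\Delta).$$

Hence $\chi(v_i+t)\le x_i^*-\Delta/2\le\chi(v_i)-\rho/(4\mu n)$.

Lemma 4 applies with $\Omega=2\Lambda$, $C=1/(4\mu n)$, $K=0$ and arbitrarily large $\ell$. It shows that such values $v_i$ form a set of measure at most $160\Lambda\mu n$. Summing over $i$ and the two signs, we see that (19) occurs with probability at most $320\Lambda\mu n^2/\sigma\le\delta/5$. Outside this event, a feasible problem has a unique solution $x^*$, and (3) holds.

*Regularity of the solution.* By (18), $x^*$ minimizes $\varphi+c_0\|F\|$ on $D$. Let $\lambda=\lambda_m(F'(x^*))$. If $\lambda<\theta/2$, take the vector $p$ of (10) at $x^*$. For small $t>0$,

$$0\le\varphi(x^*+tp)-\varphi(x^*)+c_0\|F(x^*+tp)\|\le-t\theta^4/2+tc_0\lambda\theta^3+O(t^2).$$

Thus in either case $\lambda\ge\theta/(2c_0)\ge1/\bar c$.

Finally, if $c\ge\bar c+\|u\|$, then $L(x,u,c)\ge L(x,0,\bar c)$. Together with weak duality this gives $H(u,c)=\inf P$. □

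The argument also allows up to $n$ additional binary variables.

THEOREM 2. *Let $f_0$, $f$ and $g$ depend on an additional decision variable $j$ that takes at most $2^n$ values. Suppose that* (A1)–(A4) *hold for each $j$, and that $|f_0(x,j)-f_0(x,j')|\le\Lambda$ for all $x,j,j'$. Apply the same perturbation $(v,A,b,a)$ for all $j$. With probability at least $1-\delta$, either the problem is feasible and $H(0,\bar c)=\inf P$, or $\|F(x,j)\|\ge1/\bar c$ whenever $g(x,j)\le a$.*

*Proof.* Conditions (6) and (7) hold for all $j$, except with probability at most $2^{n+1}M^{-n}\le\delta/5$. In the definitions of $T$, $V$ and $\bar h$, take the extrema over both $x$ and $j$. We still have $T-\min F_0\le N^2$. Property (15) follows by applying Lemma 3 with a minimizing value of $j$. The derivation of (18) is unchanged, and (18) gives both alternatives. □

The first example below shows that the perturbation $A$ cannot be omitted. The second shows that the perturbed constraints need not have a polynomial error bound. In both, $m=1$ and $\Lambda$ is polynomial in $n$.

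EXAMPLE 1. Let $\psi:R\to[0,1]$ be smooth, with $\psi(t)=0$ for $t\le-1/2$ and $\psi(t)=1$ for $t\ge1/2$. Put

$$f_0(x)=2\sum_{i=1}^n(1-x_i^2)^2,\qquad f(x)=\sum_{i=1}^n2^{-i}\psi(x_i)-\frac12,\qquad g(x)=\|x\|_\infty-1 .$$

Take $A=0$ and $\sigma=n^{-2}$. With probability tending to $1$ as $n\to\infty$, we have $\|v\|_1\le1/8$ and $|b|<1/4$, and $b$ is not a dyadic rational. The problem is then feasible. Every feasible point has a coordinate in $(-1/2,1/2)$, so $\inf P\ge9/8-1/4=7/8$.

On $\{-1,1\}^n$ we have $F_0\le1/8$. On this set $F$ takes values of both signs with absolute value at most $2^{-n}$. Hence $H(u,c)\le1/8+2^{-n}c$ for every $u$. Every dual solution therefore has $c\ge2^{n-1}$.

EXAMPLE 2. Let $x^1,\dots,x^{2^n}$ be the points of $\{-1,1\}^n$. Fix a smooth function $\psi$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For numbers $y_j\in[-n,n]$ put

$$f(x)=\sum_j\psi(\|x-x^j\|)\,(y_j+\|x-x^j\|^2),\qquad g(x)=\|x\|-\sqrt n-1 .$$

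Apply the full perturbation with $\sigma=1/n$. With probability tending to $1$, $\|A\|\le1/2$ and $|b|\le1$. The minimum of $F$ on $B(x^j,1/2)$ is then attained at $x^j-A^T/2$, and it equals $y_j+Ax^j-\|A\|^2/4-b$.

Choose the $y_j$ independently and uniformly, and let $n\ge4$. For each such $(A,b)$, the probability that none of these minima lies in $(0,2^{-n/2})$ is

$$\big(1-2^{-n/2}/(2n)\big)^{2^n},$$

which tends to $0$. The same holds for the interval $(-2^{-n/2},0)$. By Fubini's theorem the $y_j$ can be fixed so that both intervals are met with probability tending to $1$ with respect to $(A,b)$.

In that event $(P)$ is feasible, since $S$ is connected. There is also a point of $S$ with $0<F(x)<2^{-n/2}$ whose distance from the feasible set is at least $1/4$. Any error bound $\operatorname{dist}(x,S\cap F^{-1}(0))\le C|F(x)|$ on $S$ must therefore have $C\ge2^{n/2-2}$. Nevertheless, Theorem 1 applies to every fixed objective that satisfies (A1).

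## 3. Solving the dual problem

Throughout this section (A1)–(A4) are assumed. All assertions refer to the event of Theorem 1, which has probability at least $1-\delta$.

### 3.1. SUBGRADIENT METHOD

We use the iteration of Gasimov (2002) with geometric steps. Let $\bar k=1+\lceil\log_2(\bar c+1)\rceil$.

*Initialization Step.* Put $(u_1,c_1)=(0,0)$ and $k=1$.

*Main Step.*

1. Find a global minimizer $x_k$ of $L(\cdot,u_k,c_k)$ on $S$. If $F(x_k)=0$, return $x_k$. If $F(x_k)\ne0$ and $k=\bar k$, declare $(P)$ infeasible and stop.
2. Put $\varepsilon_k=2^{k-1}/\|F(x_k)\|$ and $s_k=2\varepsilon_k$, and set
$$u_{k+1}=u_k-s_kF(x_k),\qquad c_{k+1}=c_k+(s_k+\varepsilon_k)\|F(x_k)\|.$$
Increase $k$ by one and return to step 1.

Finite termination with suitable steps is known when a dual solution exists (Burachik et al., 2010). Theorem 1 supplies bounds that can be computed in advance from $n,\Lambda,\sigma,\delta$ and $\tau$.

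THEOREM 3. *On the event of Theorem 1, the method returns the solution of $(P)$ or correctly declares infeasibility. It solves at most $\bar k=O(\tau^{-2}\log N)$ subproblems, and all its penalty parameters are at most $9\bar c$.*

*Proof.* By induction, $c_k=3(2^{k-1}-1)$ and $\|u_k\|\le2(2^{k-1}-1)$. Hence $c_k\le9\bar c$ for $k\le\bar k$, and $c_{\bar k}-\|u_{\bar k}\|\ge\bar c$.

If $F(x_k)=0$, then $F_0(x_k)=H(u_k,c_k)\le\inf P$, so $x_k$ is optimal. Suppose that $(P)$ is feasible and iteration $\bar k$ is reached. By (3), $x^*$ is the only minimizer of $L(\cdot,u_{\bar k},c_{\bar k})$, so the method returns it. □

### 3.2. COMBINATION WITH DYNAMIC PROGRAMMING

Theorem 1 also shows that inverse polynomial accuracy in the subproblem is sufficient. Let $0<\varepsilon\le1$, and suppose that $\hat x\in S$ satisfies

$$L(\hat x,0,2\bar c)\le H(0,2\bar c)+\frac{\varepsilon^2}{2\bar c}. \tag{20}$$

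If $(P)$ is feasible, (3) gives

$$\frac{\|\hat x-x^*\|^2}{\bar c}+\bar c\,\|F(\hat x)\|\le L(\hat x,0,2\bar c)-\inf P\le\frac{\varepsilon^2}{2\bar c}. \tag{21}$$

In particular $\|\hat x-x^*\|\le\varepsilon$ and $\|F(\hat x)\|<1/\bar c$. If $(P)$ is infeasible, then $\|F(\hat x)\|\ge1/\bar c$. Thus a single point satisfying (20) decides feasibility of the exact equations.

For separable problems such a point can be found by the classical technique of rounding and dynamic programming. We count real arithmetic operations, square roots, roundings, comparisons and function evaluations.

THEOREM 4. *Suppose in addition that $f_0$ and $f$ are sums of functions of the single coordinates $x_i$, and that $g(x)=\|x\|_\infty-1$. On the event of Theorem 1, feasibility of $(P)$ can be decided in $N^{O(m/\tau^2)}$ operations. If $(P)$ is feasible, then $x^*$ and $\inf P$ can be computed within any $\varepsilon\in(0,1]$ in $(N/\varepsilon)^{O(m/\tau^2)}$ operations.*

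*Proof.* Put $\Delta=\varepsilon^2/(2\bar c^2N^2)$. Take a grid in $[-1-a,1+a]$ with spacing at most $\Delta$ and with $O(1/\Delta)$ points. Write

$$F(x)=F(0)+\sum_iy_i(x_i),\qquad y_i(0)=0,$$

so that $\|y_i(x_i)\|\le4N$. At each grid point, round the coordinates of $y_i(x_i)$ to multiples of $\Delta$. The partial sums of the rounded vectors take at most $(10nN/\Delta)^m$ values.

For $i=1,\dots,n$ and for each attainable partial sum, compute recursively the least cost of the first $i$ coordinates. From the last table choose a grid point $\hat x$ that minimizes $L(\cdot,0,2\bar c)$, with $F$ replaced by its rounded value.

Restriction to the grid increases the minimum by at most $6\bar cN\sqrt n\,\Delta$. Rounding changes each value by at most $2\bar c\,n\sqrt m\,\Delta$. The total error is at most $\bar cN^2\Delta$, so (20) holds. The assertions follow from (21), from alternative (i), and from the size of the tables. To decide feasibility, take $\varepsilon=1$. □

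Without the perturbation, feasibility is NP-hard for this class already when $m=2$. Indeed, the equations $\sum x_i^2=n$ and $\sum w_ix_i=0$ on $[-1,1]^n$, with $\max|w_i|=1$, express the partition problem.

## 4. Summary

Under (A1)–(A4), a small random perturbation gives, with high probability, either a polynomial exact penalty parameter for the sharp Lagrangian or an inverse polynomial margin of infeasibility. The constrained problem then reduces to one minimization of the Lagrangian to inverse polynomial accuracy.

REMARK 1. The exponent in (2) results from crude estimates and is not a practical prescription for $c$. The content of Theorem 1 is the polynomial dependence on $n$ and $m$, in contrast with the exponential quantities in Examples 1 and 2.

REMARK 2. Assumption (A4) enters through (5), which supplies the dimension counts in Lemma 1. We do not know whether a polynomial bound holds when $m\ge n/2$.

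REMARK 3. As usual in smoothed analysis, the conclusions concern the perturbed problem. Its solution need not be close to a solution of an unstable original problem. In Theorem 3 each subproblem is still a global minimization. A bound on the total work is proved only for the separable problems of Theorem 4.
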